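# DIMENSION-UNIFORM CONVERGENCE OF GAUSS–LEGENDRE SPARSE GRIDS FOR HOLOMORPHIC INTEGRANDS AND QUADRATIC CONTROL OF AFFINE RANDOM PDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse-grid quadrature has negative weights, which can destroy the convexity of a discretized optimal control problem. We show that in high dimension the outcome depends on the univariate rule. For the uniform density on $[-1,1]^M$ and the Gauss–Legendre rules with $1,2,3,\dots$ points, the hierarchical surpluses of a bounded holomorphic function on a polydisc with radii larger than one are the Taylor coefficients of a function with the same bound on the polydisc with the squared radii. If all radii equal $1/\sigma$, the isotropic Smolyak rule of level $k$ therefore has error at most $\sigma^{2k}(1-\sigma^4)^{-1/2}$ times that bound, for every $M$. For linear-quadratic control of uniformly elliptic PDEs with affine coefficients, this yields convexity and multigrid convergence from a level that is independent of $M$. No decay of the parameters is assumed. In contrast, Clenshaw–Curtis grids make a layered diffusion control problem of contrast 16 unbounded below at some level $k\ge cM$, for all large even $M$. Averaging the univariate rules restores exponential convergence in the level, uniformly in $M$.

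**Key words.** PDE Optimization, Sparse Grids, Negative Weights, Legendre Polynomials, Uncertainty Quantification

**AMS subject classifications.** 65D32, 33C45, 49M25, 65N35

**1. Introduction.** Optimization problems governed by partial differential equations (PDEs) with $M$ uncertain coefficients often have the form

$$\underset{z\in\mathcal Z}{\text{Minimize}}\quad \widehat J(z)=\tfrac12E\big[\|\mathbf Cu(z;y)-\bar w\|^2\big]+\tfrac\alpha2\|z\|^2,$$

where $u(z;y)$ solves the PDE for the control $z$ and the parameter $y\in[-1,1]^M$. Kouri [8] replaces the expectation by a hierarchy of sparse-grid rules and solves the resulting problems with the MG/OPT algorithm of Nash [10]. He points out that negative weights may destroy convexity. His analysis assumes that the discrete Hessians are positive definite, and it assumes a quadrature error bound whose constant depends on $M$. Nobile and Vanzan [12, 13] avoid the difficulty by combining the minimizers of problems with positive weights.

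The negative weights are large. At level two, the Gauss–Legendre sparse grid already gives the origin the weight $1-M$. This work asks whether the level needed for convexity, or for a given accuracy, must therefore grow with $M$.

For the uniform density and Gauss–Legendre rules with linear growth, it need not. If $f$ is holomorphic and bounded by one on the polydisc of radius $1/\sigma>1$, we prove that the isotropic rule $E_{\mathcal I_k}$ of level $k$ satisfies

$$\|E[f]-E_{\mathcal I_k}[f]\|\le\frac{\sigma^{2k}}{\sqrt{1-\sigma^4}}\qquad\text{for all }M\text{ and }k.\tag{1.1}$$

The reason is that the generating function of the univariate difference rules acts on holomorphic functions as a *probability measure on a complex circle*. Products of probability measures have norm one in every dimension. The positivity of this measure follows from an inequality for Legendre polynomials. The choice of rule matters: Clenshaw–Curtis rules, which often match Gauss rules in one dimension [19], admit no such bound for $\sigma>15/17$.

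Error bounds for Smolyak's construction [16] with analytic integrands are usually obtained by multiplying univariate estimates. Petras [14] proceeds by recursion in the dimension. The isotropic collocation bounds of Nobile, Tempone, and Webster [11] contain a factor $\max\{1,C\}^M$, which is harmless only for large regions of analyticity. Hinrichs, Novak, and Ullrich [6] treat the much smaller class of functions with all directional derivatives bounded by one, using levels of order $M^{2/3}$. The dimension-independent rates in [5, 20] require the influence of the parameters to decay. Estimate (1.1) holds for every radius larger than one and requires no decay.

The *existence* of rules with dimension-uniform bounds is not new. It follows from positive formulas of high degree, such as those given by Tchakaloff's theorem or by Kuperberg [9]. Our results concern the standard sparse grids and their signed weights. The closest work in spirit is that of Duerinckx and Gloria [4], who use energy estimates to prove that homogenized coefficients are analytic in the parameter of a Bernoulli perturbation. The variable of our generating function plays a similar role.

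Section 2 states the control problem, and Section 3 introduces the generating function. Section 4 proves the Legendre inequality, from which Section 5 derives the main theorem. Section 6 treats convexity, multigrid work, and a lower bound for arbitrary rules. Section 7 gives the Clenshaw–Curtis counterexample and a remedy. Section 8 concludes.

Throughout, $k\ge1$ is the sparse-grid level and $P_j$ is the Legendre polynomial with $P_j(1)=1$. We write $\mathbb D_{\mathbf r}=\{y\in\mathbb C^M:|y_m|<r_m\ \forall m\}$. Normalized arc length on a circle, and its product on a torus, are denoted by $\tau$. Real spaces are complexified when the parameters are complex.

**2. Problem Formulation.** Let $\Gamma=[-1,1]^M$. Except in Section 7.2, $E$ is the expectation for the uniform density on $\Gamma$. Let $\mathcal V,\mathcal Z,\mathcal W$ be real Hilbert spaces and let $\alpha>0$. We minimize the functional $\widehat J$ of Section 1 subject to

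$$\mathbf A(y)u+\mathbf Bz=\mathbf b,\qquad \mathbf A(y)=\mathbf A_0+\sum_{m=1}^My_m\mathbf A_m.$$

Here $\mathbf A_m\in\mathcal L(\mathcal V,\mathcal V^*)$, $\mathbf B\in\mathcal L(\mathcal Z,\mathcal V^*)$, $\mathbf C\in\mathcal L(\mathcal V,\mathcal W)$, $\mathbf b\in\mathcal V^*$, and $\bar w\in\mathcal W$.

**ASSUMPTION 2.1.** *The operator $\mathbf A_0$ has a bounded inverse, and there are $\theta\in(0,1)$ and $\Lambda>0$ such that*

$$\Big\|\mathbf A_0^{-1}\sum_my_m\mathbf A_m\Big\|\le\theta\quad\text{for all complex }y\text{ with }\max_m|y_m|\le1,$$

$$\|\mathbf C\|\,\|\mathbf A_0^{-1}\mathbf B\|\le\Lambda,\qquad\|\mathbf C\|\,\|\mathbf A_0^{-1}\mathbf b\|+\|\bar w\|\le\Lambda .$$

For example, consider $-\nabla\cdot(a\nabla u)$ with $a=a_0+\sum_my_m\psi_m$, and equip $\mathcal V=H_0^1(D)$ with the energy norm of $a_0$. The first inequality then follows from the usual uniform ellipticity condition $\sum_m|\psi_m|\le\theta a_0$; see [3]. It is inherited by conforming Galerkin discretizations. It allows any number of subdomains with independent conductivities of equal variability.

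Put $\mathbf G(y)=\mathbf C\mathbf A(y)^{-1}\mathbf B$ and $d(y)=\mathbf C\mathbf A(y)^{-1}\mathbf b-\bar w$. Then $\nabla\widehat J(z)=\mathbf Hz-\mathbf g$, where

$$\mathbf H=\alpha\mathbf I+E[\mathbf G^\top\mathbf G],\qquad\mathbf g=E[\mathbf G^\top d].\tag{2.1}$$

The transpose involves no complex conjugation. For $\sigma\in(\theta,1)$, a Neumann series shows that both integrands are holomorphic on the polydisc of radius $1/\sigma$, and that there

$$\|\mathbf G^\top\mathbf G\|,\ \|\mathbf G^\top d\|\le\Lambda^2(1-\theta/\sigma)^{-2}.\tag{2.2}$$

The minimizer $z_*$ satisfies $\|z_*\|\le\Lambda/((1-\theta)\sqrt\alpha)$, because $\widehat J(z_*)\le\widehat J(0)$.

**3. Hierarchical Sparse Grids.** Let $E_1,E_2,\dots$ be quadrature rules on $[-1,1]$ with nonnegative weights that sum to one. Set $E_0=0$ and $\Delta_j=E_j-E_{j-1}$. For $\mathbf i\in\mathbb N_+^M$ and a finite set $\mathcal I\subset\mathbb N_+^M$, define

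$$\Delta_{\mathbf i}=\Delta_{i_1}\otimes\cdots\otimes\Delta_{i_M},\qquad E_{\mathcal I}=\sum_{\mathbf i\in\mathcal I}\Delta_{\mathbf i}.$$

The isotropic Smolyak rule uses $\mathcal I_k=\{\mathbf i:\sum_m(i_m-1)\le k-1\}$.

**3.1. The Generating Function.** For $|t|<1$, the series

$$L_t=\sum_{j\ge1}t^{j-1}\Delta_j=(1-t)\sum_{j\ge1}t^{j-1}E_j$$

defines a complex measure of total mass one. It is a probability measure when $0\le t<1$. To an integrand $f$ we associate the power series of its surpluses,

$$F(\mathbf t)=\sum_{\mathbf i\in\mathbb N_+^M}t_1^{i_1-1}\cdots t_M^{i_M-1}\,\Delta_{\mathbf i}[f].\tag{3.1}$$

Thus $E_{\mathcal I}[f]$ is a Taylor polynomial of $F$ evaluated at $(1,\dots,1)$. For bounded $f$ and $|t|<1$, grouping terms by degree gives

$$F(t,\dots,t)=L_t^{\otimes M}[f]=(1-t)\sum_{k\ge1}t^{k-1}E_{\mathcal I_k}[f].\tag{3.2}$$

**3.2. Gauss–Legendre Rules.** From here through Section 6, $E_j$ is the $j$-point Gauss–Legendre rule unless stated otherwise. The number of nodes of $E_{\mathcal I_k}$ is at most

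$$\bar Q_k=\sum_{\mathbf i\in\mathcal I_k}i_1\cdots i_M=\binom{2M+k-1}{k-1}\le(2M+1)^{k-1},\tag{3.3}$$

since the sum is the coefficient of $x^{k-1}$ in $(1-x)^{-2M-1}$.

We use the following classical facts [18]. The zeros of $P_j$ lie symmetrically in $(-1,1)$, we have $P_j'(1)=j(j+1)/2$, and

$$(j+1)P_{j+1}=(2j+1)\zeta P_j-jP_{j-1},\tag{3.4}$$

$$(\zeta^2-1)P_j'=j(\zeta P_j-P_{j-1})=(j+1)(P_{j+1}-\zeta P_j),\tag{3.5}$$

$$\operatorname{Im}\zeta\,\sum_{n<j}(2n+1)|P_n(\zeta)|^2=j\operatorname{Im}\big(P_j(\zeta)\overline{P_{j-1}(\zeta)}\big).\tag{3.6}$$

The last identity is the Christoffel–Darboux formula at the points $\zeta$ and $\bar\zeta$.

Let $U_j(\zeta)=\frac12\int_{-1}^1\frac{P_j(\zeta)-P_j(y)}{\zeta-y}\,dy$. The rule $E_j$ computes this integral exactly, and $P_j$ vanishes at its nodes. Hence $E_j[(\zeta-y)^{-1}]=U_j/P_j$. The $U_j$ satisfy (3.4) for $j\ge1$, with $U_0=0$ and $U_1=1$, so $j(U_jP_{j-1}-U_{j-1}P_j)=1$. For $|\zeta|\ge1$ it follows that

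$$\Delta_j\Big[\frac{\zeta}{\zeta-y}\Big]=\frac{\zeta}{jP_jP_{j-1}}=\frac{q_1\cdots q_{j-1}}{\zeta^{2(j-1)}},\qquad q_j(\zeta)=\frac{j\,\zeta^2P_{j-1}(\zeta)}{(j+1)P_{j+1}(\zeta)}.\tag{3.7}$$

We set $q_0=0$. Each $q_j$ is holomorphic in a neighborhood of $\{|\zeta|\ge1\}\cup\{\infty\}$.

**4. An Inequality for Legendre Polynomials.** The goal of this section is to show that

$$\Psi(s,\zeta)=1+\sum_{n\ge1}s^nq_1(\zeta)\cdots q_n(\zeta)$$

has real part at least $1/2$ for $|s|<1$ and $|\zeta|\ge1$. We first bound a quadratic expression of Turán type. We then use it to control the variation of the $q_j$.

**LEMMA 4.1.** *Let $|\zeta|=1$ and $j\ge1$, and put*

$$N_j=4j\zeta P_jP_{j-1}-(2j+1)P_j^2-(2j-1)P_{j-1}^2.$$

*Then $|P_j|\ge|P_{j-1}|$ and $|N_j|\le2|\operatorname{Im}(P_j\overline{P_{j-1}})|$.*

*Proof.* The first claim follows by induction from $|P_1|=|P_0|$ and (3.4).

For the second, fix $n\ge0$ and write $P=P_n$ and $S=(\zeta^2-1)P_n'$. By (3.5), $nP_{n-1}=n\zeta P-S$ and $(n+1)P_{n+1}=(n+1)\zeta P+S$. With $N_0=0$, substitution gives

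$$\begin{aligned}n^2N_n&=(2n+1)n^2(\zeta^2-1)P^2-2n\zeta PS-(2n-1)S^2,\\(n+1)^2N_{n+1}&=(2n+1)(n+1)^2(\zeta^2-1)P^2-2(n+1)\zeta PS-(2n+3)S^2.\end{aligned}$$

Divide these equations by $(2n-1)(2n+1)$ and $(2n+1)(2n+3)$, respectively, and subtract the first from the second. The terms in $S^2$ cancel. Summing over $n<j$ yields

$$\frac{j^2N_j}{4j^2-1}=(\zeta^2-1)\sum_{n<j}P_n^2\,\frac{2\zeta P_n'/P_n-1}{(2n-1)(2n+3)}.\tag{4.1}$$

By symmetry, $\zeta P_n'/P_n=\sum_x(1-x^2\zeta^{-2})^{-1}$, where $x$ runs over the zeros of $P_n$. For $n\ge1$, the function $2\zeta P_n'/P_n-1$ is therefore a power series in $\zeta^{-2}$ with nonnegative coefficients. Its modulus is at most its value $n^2+n-1$ at $\zeta=1$. The fraction on the right of (4.1) is thus bounded in modulus by

$$b_n=\frac{n^2+n-1}{(2n-1)(2n+3)}=\frac{(n+1)^3}{4(n+1)^2-1}-\frac{n^3}{4n^2-1}.$$

This also holds for $n=0$, where $b_0=1/3$.

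The sequence $b_n/(2n+1)$ decreases. Indeed, $b_1=1/5$, and for $n\ge1$ we have $b_{n+1}<1/4$, so

$$\frac{b_{n+1}}{b_n}\le1+\frac1{4(n^2+n-1)}\le\frac{2n+3}{2n+1}.$$

The sequence $|P_n|^2$ is nondecreasing. Chebyshev's sum inequality with the weights $2n+1$, whose sum is $j^2$, gives

$$\sum_{n<j}b_n|P_n|^2\le\frac1{j^2}\Big(\sum_{n<j}b_n\Big)\sum_{n<j}(2n+1)|P_n|^2=\frac{j}{4j^2-1}\sum_{n<j}(2n+1)|P_n|^2.$$

Insert this in (4.1), use $|\zeta^2-1|=2|\operatorname{Im}\zeta|$, and apply (3.6). $\square$

**LEMMA 4.2.** *For $|\zeta|\ge1$ and $j\ge1$,*

$$j\,|q_j-q_{j-1}|+|q_j|\le1.\tag{4.2}$$

*Proof.* The left side is a subharmonic function of $1/\zeta$, so it suffices to consider $|\zeta|=1$. Let $w=P_j/P_{j-1}$ have modulus $R\ge1$ and argument $\varphi$. Put

$$v=(2j+1)\zeta w-j,\qquad X=(2j+1)w+\frac{2j-1}{w},\qquad Y=(2j+1)R-\frac{2j-1}{R}>0.$$

By (3.4), $\zeta^{-2}q_j=j/v$ and $\zeta^{-2}q_{j-1}=(2j-1)\zeta/(jw)-1$. Consequently,

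$$j|q_j-q_{j-1}|+|q_j|=\frac{|jX-(4j^2-1)\zeta|+j}{|v|}.\tag{4.3}$$

Since $N_j=(4j\zeta-X)P_jP_{j-1}$, Lemma 4.1 says that $|X-4j\zeta|\le2|\sin\varphi|$. Expanding the squares gives the two identities

$$|jX-(4j^2-1)\zeta|^2=\big(j^2-\tfrac14\big)|X-4j\zeta|^2+\tfrac14|X|^2-(4j^2-1),$$

$$|X|^2=Y^2+4(4j^2-1)\cos^2\varphi .$$

It follows that $|jX-(4j^2-1)\zeta|\le Y/2$. Finally, $R\ge1$ implies $(2j+1)R+(2j-1)/R\ge4j$, and hence

$$Y/2+j\le(2j+1)R-j\le|v|.$$

Thus (4.3) is at most one. $\square$

At $\zeta=1$ we have $q_j=j/(j+1)$, and (4.2) is an equality for every $j$. In that case the next lemma follows from Kaluza's theorem on log-convex sequences [7]. For complex $\zeta$, inequality (4.2) takes the place of log-convexity.

**LEMMA 4.3.** *If $|s|<1$ and $|\zeta|\ge1$, then $\operatorname{Re}\Psi(s,\zeta)\ge1/2$.*

*Proof.* By (4.2), $|q_j|\le1$. Fix $n\ge1$ and define

$$\Psi_{n+1}=(1-sq_n)^{-1},\qquad\Psi_j=1+sq_j\Psi_{j+1}\quad(j=n,\dots,1).$$

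We show by downward induction on $j$ that $\Psi_{j+1}\ne0$ and that

$$u_j=1-sq_j-1/\Psi_{j+1}\quad\text{satisfies}\quad|u_j|\le1/(j+1).$$

For $j=n$ we have $u_n=0$. Suppose the claim holds for some $j\ge1$. Then $\Psi_j=(1-u_j)\Psi_{j+1}\neq0$ and $1/\Psi_j=1-sq_j/(1-u_j)$. Therefore

$$u_{j-1}=s(q_j-q_{j-1})+sq_j\frac{u_j}{1-u_j},\qquad|u_{j-1}|\le|q_j-q_{j-1}|+\frac{|q_j|}{j}\le\frac1j .$$

At $j=0$ the claim reads $|1-1/\Psi_1|\le1$, which is equivalent to $\operatorname{Re}\Psi_1\ge1/2$. Since $|\Psi_1-\Psi(s,\zeta)|\le2|s|^{n+1}/(1-|s|)$, letting $n\to\infty$ completes the proof. $\square$

**5. Convergence Analysis.** We now replace the complex measure $L_t$ on the interval by a probability measure on a circle.

**LEMMA 5.1.** *Let $r>1$ and $|t|<r^2$. Then*

$$d\mu_t=\big(2\operatorname{Re}\Psi(t/\zeta^2,\zeta)-1\big)\,d\tau$$

*is a probability measure on $|\zeta|=r$. If $f$ is Banach-space valued and holomorphic near $\{|\zeta|\le r\}$, then*

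$$\int f(\zeta)\Psi(t/\zeta^2,\zeta)\,d\tau=\int f\,d\mu_t.$$

*Proof.* The function $\zeta\mapsto\Psi(t/\zeta^2,\zeta)$ is holomorphic near $\{|\zeta|\ge r\}$ and equals one at infinity. On the circle, $\overline\Psi-1$ is therefore an absolutely convergent series in strictly positive powers of $\zeta$. Hence $\int f\,(\overline\Psi-1)\,d\tau=0$, which proves the identity. Taking $f=1$ shows that $\mu_t$ has mass one, and Lemma 4.3 shows that it is nonnegative. $\square$

The following theorem is the main result.

**THEOREM 5.2.** *Let $\mathcal X$ be a complex Banach space, let $r_1,\dots,r_M>1$, and let $f:\mathbb D_{\mathbf r}\to\mathcal X$ be bounded and holomorphic. Then the series (3.1) of its Gauss–Legendre surpluses converges absolutely whenever $|t_m|<r_m^2$ for all $m$. Its values lie in the closed convex hull of $f(\mathbb D_{\mathbf r})$, and $F(1,\dots,1)=E[f]$. In particular,*

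$$\sup_{|t_m|<r_m^2}\|F(\mathbf t)\|\le\|f\|_\infty:=\sup_{\mathbb D_{\mathbf r}}\|f\|.$$

*Proof.* Fix $\mathbf t$. After shrinking the radii slightly, we may assume that $f$ is holomorphic near the closed polydisc. Cauchy's formula and (3.7) give

$$\Delta_{\mathbf i}[f]=\int_{|\zeta_m|=r_m}f(\zeta)\prod_{m=1}^M\frac{q_1(\zeta_m)\cdots q_{i_m-1}(\zeta_m)}{\zeta_m^{2(i_m-1)}}\,d\tau .$$

Since $|q_j|\le1$, the series (3.1) converges absolutely and can be summed under the integral. Applying Lemma 5.1 in one variable at a time, we obtain

$$F(\mathbf t)=\int f(\zeta)\prod_m\Psi(t_m/\zeta_m^2,\zeta_m)\,d\tau=\int f\,d(\mu_{t_1}\otimes\cdots\otimes\mu_{t_M}).$$

The last measure is a probability measure, which proves the convex hull property. At $\mathbf t=(1,\dots,1)$, the partial sums of (3.1) over cubes are the tensor-product Gauss rules applied to $f$, and these converge to $E[f]$. $\square$

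**COROLLARY 5.3.** *Let $\sigma\in(0,1)$, let $\gamma_1,\dots,\gamma_M$ be positive integers, and let $f$ be as in Theorem 5.2 with $r_m=\sigma^{-\gamma_m}$. For $\mathcal I=\{\mathbf i:\sum_m\gamma_m(i_m-1)\le k-1\}$,*

$$\|E[f]-E_{\mathcal I}[f]\|\le\frac{\sigma^{2k}}{\sqrt{1-\sigma^4}}\,\|f\|_\infty .$$

*If $\sigma^2\le1/2$, then $E_{\mathcal I}[f]$ lies in the closed convex hull of $f(\mathbb D_{\mathbf r})$.*

*Proof.* For $|s|<1$, write $\Phi(s)=F(r_1^2s^{\gamma_1},\dots,r_M^2s^{\gamma_M})=\sum_{n\ge0}a_ns^n$. Then

$$E_{\mathcal I}[f]=\sum_{n<k}\sigma^{2n}a_n,\qquad E[f]=\sum_{n\ge0}\sigma^{2n}a_n.$$

For a functional $\ell\in\mathcal X^*$ of norm one, Parseval's identity and Theorem 5.2 give $\sum_n|\ell(a_n)|^2\le\|f\|_\infty^2$. The error bound follows from the Cauchy–Schwarz inequality on taking the supremum over $\ell$.

The second claim uses Rogosinski's argument [15]. It is clear for $k=1$. For $k\ge2$ and $|w|=\sigma^2\le1/2$,

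$$\kappa(w):=1+2\operatorname{Re}\sum_{n=1}^{k-1}w^n=\operatorname{Re}\frac{1+w-2w^k}{1-w}\ge\frac{(1+|w|)(1-|w|-2|w|^k)}{|1-w|^2}\ge0.$$

For $0<\lambda<1$, the sum $\sum_{n<k}(\lambda\sigma^2)^na_n=\int_{|s|=1}\Phi(\lambda s)\kappa(\sigma^2s)\,d\tau$ is therefore an average of values of $\Phi$. Let $\lambda\to1$. $\square$

The choice $\gamma_m=1$ gives (1.1).

**REMARK 5.4.** An inequality like Lemma 4.3 is necessary for dimension-uniform stability. Consider any univariate rules as in Section 3, and suppose that $\operatorname{Re}L_t[\zeta/(\zeta-y)]<1/2$ for some $|t|<1$ and $|\zeta|>r>1$. The function $h=(\zeta+y)/(\zeta-y)$ has positive real part for $|y|<r$, while $\operatorname{Re}L_t[h]<0$. For small $\varepsilon>0$, the function $g=e^{-\varepsilon h}$ thus satisfies $|g|\le1$ and $|L_t[g]|>1$. By (3.2), $\sup_k|E_{\mathcal I_k}[g^{\otimes M}]|$ grows exponentially with $M$.

**6. The Linear-Quadratic Control Problem.** Let $\widehat J_k$, $\mathbf H_k$, and $\mathbf g_k$ be obtained by replacing $E$ with the Gauss–Legendre rule $E_{\mathcal I_k}$. Fix $\sigma\in(\theta,1)$ and set

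$$C_\sigma=\frac{\Lambda^2}{(1-\theta/\sigma)^2\sqrt{1-\sigma^4}},\qquad C_*=\frac{2C_\sigma}{\alpha}\Big(1+\frac{\Lambda}{(1-\theta)\sqrt\alpha}\Big).$$

Let $k_0$ be the smallest level with $C_\sigma\sigma^{2k_0}\le\alpha\sigma^2/8$. None of these quantities depends on $M$.

**6.1. Convexity and Error Bounds.**

**THEOREM 6.1.** *Let Assumption 2.1 hold. For all $M$ and $k$,*

$$\|\mathbf H-\mathbf H_k\|\le C_\sigma\sigma^{2k},\qquad\|\mathbf g-\mathbf g_k\|\le C_\sigma\sigma^{2k}.$$

*For every $k\ge k_0$ we have $\mathbf H_k\succeq\frac\alpha2\mathbf I$, and the minimizer $z_k^*$ of $\widehat J_k$ satisfies $\|z_k^*-z_*\|\le C_*\sigma^{2k}$.*

*Proof.* Apply (1.1) to (2.1), using (2.2). Since $\mathbf H\succeq\alpha\mathbf I$, the lower bound on $\mathbf H_k$ follows. Moreover,

$$\|\nabla\widehat J_k(z_*)\|=\|(\mathbf H_k-\mathbf H)z_*-(\mathbf g_k-\mathbf g)\|\le\tfrac\alpha2C_*\sigma^{2k},\tag{6.1}$$

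and $z_*-z_k^*=\mathbf H_k^{-1}\nabla\widehat J_k(z_*)$. $\square$

For this class of problems, the positive-definiteness assumed in [8] therefore holds on all levels $k\ge k_0$, where $k_0=\mathcal O(\log(1/\alpha))$ as $\alpha\to0$. By (3.3), accuracy $\varepsilon$ requires at most $(2M+1)^{\mathcal O(\log(1/\varepsilon))}$ nodes.

**6.2. Multigrid Work.** We use a nested iteration with one MG/OPT coarse-grid correction per level, unit step length, and no smoothing. Let $z_{k_0}=z_{k_0}^*$. For $k=k_0+1,\dots,K$, set

$$z_k=\arg\min_{z\in\mathcal Z}\ \widehat J_{k_0}(z)-\big\langle\nabla\widehat J_{k_0}(z_{k-1})-\nabla\widehat J_k(z_{k-1}),\,z\big\rangle .$$

**PROPOSITION 6.2.** *Under Assumption 2.1, $\|z_K-z_*\|\le2C_*\sigma^{2K}$. Apart from $K-k_0+1$ linear systems with the operator $\mathbf H_{k_0}$, and the computation of $\mathbf g_{k_0}$, the number of PDE solves is at most*

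$$2\bar Q_K\Big(1+\frac{K-1}{2M+1}\Big).$$

*Proof.* The step is $z_k=z_{k-1}-\mathbf H_{k_0}^{-1}\nabla\widehat J_k(z_{k-1})$, so

$$z_k-z_*=\mathbf H_{k_0}^{-1}(\mathbf H_{k_0}-\mathbf H_k)(z_{k-1}-z_*)-\mathbf H_{k_0}^{-1}\nabla\widehat J_k(z_*).$$

Theorem 6.1, the choice of $k_0$, and (6.1) give

$$\|z_k-z_*\|\le\tfrac12\sigma^2\|z_{k-1}-z_*\|+C_*\sigma^{2k}.$$

The error bound follows by induction. Each level requires one gradient, which costs at most $2\bar Q_k$ solves, and $\sum_{k\le K}\bar Q_k=\binom{2M+K}{K-1}=\bar Q_K\frac{2M+K}{2M+1}$. $\square$

**6.3. A Lower Bound.** The growth of the node count with $M$ cannot be avoided under Assumption 2.1. The proof adapts the classical device of a square that vanishes at all nodes [17].

**PROPOSITION 6.3.** *Let $1\le k\le M$ and $n=\lfloor M/k\rfloor$, and fix any set of at most $n^k/2$ nodes in $\Gamma$. There are two problems satisfying Assumption 2.1 with the given $\theta$ and $\Lambda=1$ whose integrands $\|\mathbf Cu(z;y)-\bar w\|^2$ agree at these nodes for all $z$, and whose optimal controls differ by at least $(\theta^2/3)^k/(2(2+\alpha)^2)$.*

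*Proof.* Choose disjoint blocks $y^{(1)},\dots,y^{(k)}$ of $n$ coordinates each. Let $\mathcal V=\mathcal V^*=\mathcal W=\bigoplus_{l=0}^k(\mathbb R^n)^{\otimes l}$, and let $e$ be a unit vector in the summand $l=0$. Let $\mathbf T(y)$ map $x\in(\mathbb R^n)^{\otimes(l-1)}$ to $x\otimes y^{(l)}/\sqrt n$ for $1\le l\le k$, and let it vanish on the last summand. Then $\mathbf T$ is linear in $y$, and $\|\mathbf T(y)\|\le1$ on the closed unit polydisc.

Take $\mathbf A=\mathbf I-\theta\mathbf T$, $\mathcal Z=\mathbb R$, $\mathbf Bz=-ze$, $\mathbf b=0$, and $\bar w=e$. The first component of the state is $ze$. The last is $z\theta^kv(y)$, where

$$v(y)=n^{-k/2}y^{(1)}\otimes\cdots\otimes y^{(k)},\qquad E[vv^\top]=(3n)^{-k}\mathbf I.$$

Let $\mathbf C$ be the orthogonal projection onto $\mathbb Re\oplus\mathcal U$, where $\mathcal U$ is a subspace of the last summand. Then

$$\|\mathbf Cu-\bar w\|^2=(z-1)^2+z^2\theta^{2k}\|\mathbf Cv(y)\|^2.$$

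The optimal control is $1/(1+\alpha+h)$, with $h=\theta^{2k}(3n)^{-k}\dim\mathcal U\le1$.

For the first problem take $\mathcal U=\{0\}$. For the second take the orthogonal complement of the vectors $v(y)$ at the nodes, so that $h\ge\frac12(\theta^2/3)^k$. The integrands agree at the nodes, and the controls differ by at least $h/(2+\alpha)^2$. $\square$

Fix $\alpha$ and $\theta$, and let $\varepsilon$ be small and $M\ge\log^2(1/\varepsilon)$. Taking $k$ proportional to $\log(1/\varepsilon)$ shows that a rule with accuracy $\varepsilon$ on this whole class needs $M^{c\log(1/\varepsilon)}$ nodes. In this regime, Gauss–Legendre sparse grids are optimal up to a constant factor in the exponent.

**7. Clenshaw–Curtis Grids.** We first show that Theorem 6.1 fails for Clenshaw–Curtis rules. We then modify their weights.

**7.1. Optimal Control of a Layered Medium.** Let $E_1$ be the midpoint rule. For $j\ge2$, let $E_j$ be the Clenshaw–Curtis rule with $2^{j-1}+1$ nodes. These rules are symmetric and interpolatory, and their weights are positive [2].

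Divide $D=(-1,1)$ into $M=2n$ equal layers. On layer $m$, let $a=1+\theta y_m$ with $\theta=15/17$. The ratio of the extreme conductivities is 16. We control a source at the center:

$$-(au')'=z\delta_0,\qquad u(\pm1)=0,\qquad\widehat J(z)=\tfrac12E[(u(0)-1)^2]+\tfrac\alpha2z^2.$$

Assumption 2.1 holds with $\Lambda=1$ for every $M$. Let $R_-$ and $R_+$ be the integrals of $1/a$ over the two halves of $D$. Then $u(0)=zR_-R_+/(R_-+R_+)$. Since $R_\pm\le17/2$, the discrete Hessian is

$$\alpha+E_{\mathcal I_k}[f],\qquad f=\Big(\frac{R_-R_+}{R_-+R_+}\Big)^2\in(0,19).$$

**LEMMA 7.1.** *For the Clenshaw–Curtis rules there is $t\in(-1,0)$ with $L_t[(1+\theta y)^{-1}]<0$.*

*Proof.* Put $e_j=E_j[(1+\theta y)^{-1}]$. Then $e_1=1$,

$$e_2=\frac23+\frac1{3(1-\theta^2)}=2.171875,\qquad e_3=\frac25+\frac8{15(1-\theta^2/2)}+\frac1{15(1-\theta^2)}<1.575.$$

At $t=-1$, the first three terms of $\sum_jt^{j-1}(e_j-e_{j-1})$ add up to $2-2e_2+e_3<-0.76$.

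For the remaining terms we use the Chebyshev expansion

$$\frac1{1+\theta y}=\frac{17}8+\frac{17}4\sum_{l\ge1}\Big(-\frac35\Big)^lT_l(y).$$

For $j\ge4$, we have $\Delta_j[T_l]=0$ unless $l$ is even and $l\ge2^{j-2}+2$. In all cases $|\Delta_j[T_l]|\le2$. Hence

$$\sum_{j\ge4}|e_j-e_{j-1}|\le\frac{17}2\cdot\frac{25}{16}\sum_{j\ge4}\Big(\frac35\Big)^{2^{j-2}+2}<13.3\cdot0.053<0.71.$$

The series is thus continuous on $[-1,1]$ and negative at $-1$. $\square$

**THEOREM 7.2.** *There is $c>0$ such that, for every sufficiently large even $M$, some Clenshaw–Curtis level $k\ge cM$ satisfies $E_{\mathcal I_k}[f]\le-e^{cM}$. At that level, the discretized control problem is unbounded below for every $\alpha<e^{cM}$.*

*Proof.* Take $t$ from Lemma 7.1 and set $\phi(s)=L_t[e^{-s/(1+\theta y)}]$. This function is real and smooth, with $\phi(0)=1$ and $\phi'(0)>0$. Put $\Phi(\lambda)=\phi(\lambda/n)^n=L_t^{\otimes n}[e^{-\lambda R_\pm}]$. We have

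$$f=\int_0^\infty\lambda\,R_-^2e^{-\lambda R_-}\,R_+^2e^{-\lambda R_+}\,d\lambda .$$

The measure $L_t$ is finite, and $R_\pm$ are bounded above and away from zero. Fubini's theorem gives

$$L_t^{\otimes M}[f]=\int_0^\infty\lambda\,\Phi''(\lambda)^2\,d\lambda .$$

Choose $s_0>0$ with $\phi'>0$ on $[0,2s_0]$. For $s\in[s_0,2s_0]$ and large $n$,

$$\Phi''(ns)=\phi(s)^{n-2}\Big(\big(1-\tfrac1n\big)\phi'(s)^2+\tfrac1n\phi(s)\phi''(s)\Big)\ge c_0\,\phi(s_0)^n,$$

where $c_0>0$ does not depend on $n$. Hence $L_t^{\otimes M}[f]\ge e^{c_1M}$ for large $M$, with $c_1=\log\phi(s_0)>0$.

Write $h_k=E_{\mathcal I_k}[f]$ and $x=|t|$. Apply (3.2) at $t$ and at $x$. Since $L_x$ is a probability measure, we obtain

$$\sum_kx^{k-1}|h_k|\ge\tfrac12e^{c_1M},\qquad\sum_kx^{k-1}h_k\le\frac{19}{1-x}.$$

Subtracting shows that $h_k\le-e^{c_1M/2}$ for some $k$, once $M$ is large.

It remains to bound this $k$ from below. As measures, $\|\Delta_1\|=1$ and $\|\Delta_j\|\le2$. For every $\xi\in(0,1)$, therefore,

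$$|h_k|\le19\,\xi^{-k}\Big(\frac{1+\xi}{1-\xi}\Big)^M.$$

Choose $\xi$ with $(1+\xi)/(1-\xi)\le e^{c_1/4}$. Then $19\,\xi^{-k}\ge e^{c_1M/4}$, so $k\ge cM$ for a suitable $c\in(0,c_1/2]$. $\square$

The grid of level $k$ has at least $3^{\min\{k-1,M\}}$ points. Convexity therefore still fails after exponentially many nodes have been used. For the same problem, all Gauss–Legendre levels $k\ge k_0$ are strongly convex.

**7.2. Reweighting.** We now allow any product density $\rho=\prod_m\rho_m$ on $\Gamma$ and an arbitrarily thin region of holomorphy. In coordinate $m$, let $E_{j,m}$ be any rule on $[-1,1]$ with nonnegative weights that is exact for $\rho_m$ up to degree $j-1$.

We resum the generating function by a conformal map. This is a classical summation technique, and a logarithmic map is used in the same way by Barvinok [1]. For $\beta\in(0,1)$, define $\omega$ and $p_{jl}$ by

$$\omega(s)=\frac{\log(1-\beta s)}{\log(1-\beta)},\qquad\omega(s)^{l-1}\,\frac{1-\omega(s)}{1-s}=\sum_{j\ge1}p_{jl}\,s^{j-1}.$$

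The function $\omega$ has nonnegative Taylor coefficients, with $\omega(0)=0$ and $\omega(1)=1$. It follows that $p_{jl}\ge0$, that $p_{jl}=0$ for $l>j$, and that $\sum_lp_{jl}=1$. Let $\widetilde E_{\mathcal I_k}$ be the isotropic Smolyak rule built on the averages

$$\widetilde E_{j,m}=\sum_{l\le j}p_{jl}E_{l,m}.$$

If the original rules are nested, no new nodes are introduced.

**THEOREM 7.3.** *Let $\Omega\subset\mathbb C$ be an open set containing $[-1,1]$. There are $\beta,\tilde\sigma\in(0,1)$, depending only on $\Omega$, such that for all $M$ and $k$, all densities and rules as above, and all bounded holomorphic $f:\Omega^M\to\mathcal X$,*

$$\|E[f]-\widetilde E_{\mathcal I_k}[f]\|\le\frac{\tilde\sigma^k}{1-\tilde\sigma}\,\sup_{\Omega^M}\|f\|.$$

*Proof.* Shrinking $\Omega$, we may assume that it is the interior of an ellipse with foci $\pm1$. Let $\chi$ map $\Omega$ conformally onto the unit disc. Fix a smaller closed confocal ellipse $\mathcal E$, and choose $\max_{\mathcal E}|\chi|<r'<r<1$.

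For $|\zeta|\ge r'$, the functions $h_\zeta=\zeta/(\zeta-\chi)$ are holomorphic and uniformly bounded on $\mathcal E$. By Bernstein's theorem, their distance on $[-1,1]$ from the polynomials of degree $j$ decays geometrically in $j$. Exactness and positivity of the rules then give

$$|\Delta_{j,m}[h_\zeta]|\le C\eta^j,$$

where $C$ and $\eta<1$ depend only on $\Omega$.

The functions $\Psi_m(t,\zeta)=\sum_jt^{j-1}\Delta_{j,m}[h_\zeta]$ are thus uniformly Lipschitz in $t$ near $[0,1]$. For $|\zeta|=r$ we have $\operatorname{Re}h_\zeta\ge\frac12+c$ on $[-1,1]$, with $c>0$ depending only on $\Omega$. The same bound holds for $\operatorname{Re}\Psi_m$ when $0\le t<1$, because $\Psi_m$ is then an average of values of $h_\zeta$. Hence $\operatorname{Re}\Psi_m\ge\frac12$ for $|\zeta|=r$ and all $t$ in an open neighborhood $\mathcal N\subset\{|t|<1/\eta\}$ of $[0,1]$. This neighborhood depends only on $\Omega$.

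Each $\Psi_m$ is holomorphic in $\zeta$ for $|\zeta|>r'$ and equals one at infinity. Apply Cauchy's formula on the torus of radius $r$ to $f(\chi^{-1}(\zeta_1),\dots,\chi^{-1}(\zeta_M))$. As in Lemma 5.1 and Theorem 5.2, each kernel $\Psi_m$ may be replaced by the probability density $2\operatorname{Re}\Psi_m-1$. It follows that $F_0(t)=F(t,\dots,t)$ converges absolutely for $|t|<1/\eta$, that $F_0(1)=E[f]$, and that $\|F_0\|\le\sup\|f\|$ on $\mathcal N$.

With $b=|\log(1-\beta)|$, we have

$$-\frac{\log2}{b}\le\operatorname{Re}\omega(s)\le1,\qquad|\operatorname{Im}\omega(s)|\le\frac{\pi}{2b}\qquad(|s|\le1).$$

For $\beta$ close to one, $\omega$ therefore maps the closed unit disc into $\mathcal N$. By continuity, it does the same for a disc of radius $1/\tilde\sigma>1$. On that disc, $F_0\circ\omega$ is bounded by $\sup\|f\|$.

By construction,

$$(1-s)\sum_js^{j-1}\widetilde E_{j,m}=(1-\omega(s))\sum_l\omega(s)^{l-1}E_{l,m}\qquad(|s|<1).$$

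By (3.2), $\widetilde E_{\mathcal I_k}[f]$ is thus the sum of the first $k$ Taylor coefficients of $F_0\circ\omega$. The sum of all coefficients is $F_0(\omega(1))=E[f]$. Cauchy's estimates bound the difference. $\square$

In particular, Theorem 6.1 holds for the reweighted Clenshaw–Curtis grids, with a different rate and different constants that are again independent of $M$. The rate furnished by the proof may be close to one.

**8. Conclusions.** For the uniform density and integrands that are bounded and holomorphic on a polydisc with radii larger than one, Gauss–Legendre sparse-grid quadrature is the truncation of a bounded Taylor series. For uniformly elliptic affine problems with quadratic cost, the level needed for convexity and for a prescribed accuracy is therefore independent of the number of parameters. Standard Clenshaw–Curtis grids lack this property, although other weights on the same nodes have it.

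These bounds rely on holomorphy. Rounding errors and inexact PDE solves can still be amplified by the sum of the absolute weights. We do not know which other densities admit Theorem 5.2 for their unmodified Gauss rules, or whether it has an analogue for sparse-grid interpolation.
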